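# Limits on the Space-filling of Screening Designs with Qualitative and Quantitative Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum one-factor-at-a-time (MOFAT) designs screen the inputs of a black-box model without fitting a surrogate, but their runs come in rigid clusters. We ask how well separated these runs can be in the projections. For $p$ nominal factors with $m\ge3$ levels and $l=rm$ base runs, we show that the two-dimensional projections can avoid duplicates only if $p(r-1)+2r^2\le l-1$. If these projections are to be unreplicated full factorials and $m\ge 9$, at most $m/3$ factors fit, and this number is attained whenever $m/3$ is a prime power. For continuous factors, possibly accompanied by nominal ones, we study the best separation as $l$ grows. The usual rule of moving a factor by half its range has a cost governed by binary error-correcting codes. In the maximum norm, this cost vanishes in $q$ dimensions exactly when $q+1$ is a power of two. Other pairings of the levels satisfy the same screening properties and remove the cost in all projections on two or more continuous factors at once.

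## 1 Introduction

An expensive computer model is often run on one initial design that must serve two purposes. The design should reveal which factors matter, and it should support a surrogate in those factors. The first purpose calls for pairs of runs that differ in one factor. The second calls for runs that are well spread in a subspace that is not known in advance. This article quantifies the conflict between the two.

Much is known about each purpose separately. Orthogonal arrays have ideal low-dimensional projections for qualitative factors (Hedayat et al., 1999). For quantitative factors, van Dam et al. (2007) found maximin Latin hypercubes in two dimensions, and Joseph et al. (2015) proposed a criterion covering all projections. He (2021) obtained the optimal order of separation in all projections for certain dimensions. On the screening side, the one-factor-at-a-time (OFAT) plans of Morris (1991) were refined into MOFAT designs by Xiao et al. (2023).

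Two recent papers address both purposes. Song and Joseph (2026) extended MOFAT designs to qualitative factors. They showed that the base design and the smallest two-dimensional separation, $\lambda^*$, control the separation in higher projections, and they improved the projections by multistart search. Yu and Joseph (2026) improved the coverage of OFAT designs for continuous factors by local search. However, neither paper determines when $\lambda^*$ can be positive, how large it can be, or whether a loss in separation is due to the search or to the OFAT structure.

In this work, we answer these questions in two regimes. For many nominal factors, we prove a bound on the number of factors and solve the extreme case exactly for prime powers. For many base runs, we find the leading constant of the best separation and attain it in many projections simultaneously.

The article is organized as follows. Section 2 recalls MOFAT designs and their projections. Section 3 treats nominal factors, and Section 4 treats continuous and mixed factors. Section 5 lists the remaining questions. The proofs are in the supplementary materials.

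## 2 Background: MOFAT designs and their projections

### 2.1 MOFAT designs

A design is specified by two $l\times p$ matrices $A$ and $B$. Its runs are the rows of $A,A^{(1)},\dots,A^{(p)}$, where $A^{(k)}$ takes column $k$ from $B$ and its other columns from $A$. The rows of $A$ are the base runs. A continuous factor has the levels $(i-1/2)/l$ for $i=1,\dots,l$. A nominal factor has $m_k\ge2$ levels, where $m_k$ divides $l$.

Following Song and Joseph (2026), a MOFAT design has three properties.

1. (OFAT) $A_{ik}\ne B_{ik}$ for all $i,k$.
2. (Uniformity) Column $k$ of $A$ and column $k$ of $B$ each use all levels equally often.
3. (MOFAT) For a continuous factor, $\sum_i|A_{ik}-B_{ik}|$ is as large as uniformity allows. For a nominal factor, let $w_k(t,t')$ count the rows with $\{A_{ik},B_{ik}\}=\{t,t'\}$. Over pairs of distinct levels, these counts differ by at most one.

The last condition is the integer form of their majorization property.

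For a continuous factor and even $l$, property 3 holds exactly when $A_{ik}$ and $B_{ik}$ lie on opposite sides of $1/2$ in every row. Many pairings do this. The transformation $T_l$ of Xiao et al. (2023) uses $B_{ik}=A_{ik}\pm1/2$ when $l$ is even.

We speak of a *half-shift design* whenever $|A_{ik}-B_{ik}|=1/2+O(1/l)$ uniformly over the continuous entries. This covers $T_l$ for either parity of $l$, and the standard-structure designs of Yu and Joseph (2026).

### 2.2 Projections

Let $K=S\cup N$ be a set of $q$ factors, where those in $S$ are continuous and those in $N$ are nominal. For a norm on $\mathbb R^S$, define
$$d_K(\mathbf x,\mathbf x')=\|\mathbf x_S-\mathbf x'_S\|+\sum_{k\in N}\mathbb I\{x_k\ne x_k'\}.$$
The $\ell_1$ norm gives Gower's distance, up to a range normalization that tends to one.

For $k\notin K$, the rows of $A^{(k)}$ project onto the base runs. We therefore consider only the $l(q+1)$ rows of $A$ and of $A^{(k)}$, $k\in K$. Let $\lambda_K$ be the smallest distance between two of these rows. The quantity studied by Song and Joseph is $\lambda^*=\min_{|K|=2}\lambda_K$ under Gower's distance.

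## 3 Projections for nominal factors

### 3.1 A bound on the number of factors

Suppose all $p\ge2$ factors are nominal. Then $\lambda^*>0$ means that every two-dimensional projection has $3l$ distinct runs. Put $r_k=l/m_k$, and let $\bar r$ be the average of the $r_k$.

Two base runs can agree in at most one factor, which gives the classical bound $p(\bar r-1)\le l-1$. The OFAT runs add a quadratic term.

**Theorem 1.** *Suppose $l\le\binom{m_k}{2}$ for all $k$. A MOFAT design with $\lambda^*>0$ satisfies*
$$p(\bar r-1)+2\bar r^{\,2}\le l-1. \tag{1}$$

If all factors have $m\ge3$ levels, the first assumption is automatic, because $\lambda^*>0$ forces $3l\le m^2$. For $r=l/m\ge2$, the bound then reads
$$p\le m-2r+\frac{m-2r-1}{r-1}.$$
Beyond this number of factors, every search returns $\lambda^*=0$.

The proof compares two symmetric matrices in the Frobenius inner product, in the spirit of Welch (1974).

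### 3.2 Construction of designs with full factorial projections

The extreme case is $3l=m^2$, that is, $m=3r$. Here $\lambda^*>0$ means that each two-dimensional projection contains all $m^2$ level combinations exactly once. Theorem 1 gives $p\le r+1$, and its equality case can be excluded.

**Theorem 2.** *Let $m=3r$ and $l=m^2/3$, with $r\ge3$. A MOFAT design for $m$-level nominal factors with $\lambda^*>0$ has at most $m/3$ factors. If $r$ is a prime power, such a design with $m/3$ factors exists.*

The construction combines the usual orthogonal array over $\mathbb F_r$ with a tiling of $\mathbb Z_3^2$ by three L-shapes. Use $\mathbb Z_3\times\mathbb F_r$ as the set of levels. Index the factors by $k\in\mathbb F_r$ and the rows by $(c,x,y)\in\mathbb Z_3\times\mathbb F_r^2$. Set
$$A_{(c,x,y),k}=(c,\;x+ky),\qquad B_{(c,x,y),k}=(c+1,\;y). \tag{2}$$

When $m$ is a power of three, an orthogonal array has unreplicated full factorial projections for $m+1$ factors. The OFAT structure therefore costs about two thirds of the factors.

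Smaller designs follow from (2) by dropping the factor $k=0$ and restricting $x$ to a subset of $\mathbb F_r$. When $m/3\ge3$ is a prime power, this gives $m/3-1$ factors with $\lambda^*>0$ for every multiple $l$ of $m$ up to $m^2/3$. Hence (1) has the correct order throughout $2m\le l\le m^2/3$.

## 4 Projections for continuous and mixed factors

The transformation $T_l$ also limits the number of factors. For even $l$, each continuous column matches the rows in pairs that exchange their levels. A pair matched in two columns produces a duplicate, so $\lambda^*>0$ requires $p\le l-1$. From now on, we fix the factors and let $l$ grow.

### 4.1 Efficiency and its upper bounds

Consider $K=S\cup N$ with $s=|S|\ge2$. Let $Y$ be the set of level combinations, or *cells*, of the factors in $N$, and put $M=|Y|$. If $N$ is empty, then $M=1$.

Let $n(R)$ be the largest number of points in $[0,R]^s$ with mutual distances at least one. The packing constant of the norm is $\Delta=\lim_{R\to\infty}n(R)/R^s$. The best unconstrained design with $l(q+1)$ runs in this subspace has separation $(1+o(1))\bar\lambda_K$, where
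$$\bar\lambda_K=\left\{\frac{M\Delta}{l(q+1)}\right\}^{1/s}.$$

We define the *efficiency* by $e_K=(\lambda_K/\bar\lambda_K)^s$. Asymptotically, an unconstrained design needs only a fraction $e_K$ of these runs to reach the same separation.

A *star* in a product of finite sets consists of a center and, for each coordinate, one point that differs from the center in that coordinate alone. Stars are relatives of the semicrosses of Stein and Szabó (1994). Let $\nu(\cdot)$ be the largest number of disjoint stars in such a product, with $\nu=1$ for the empty product. Define
$$e^{\rm all}_K=\min\left\{1,\frac{(q+1)\,\nu(Y)}{M}\right\},\qquad
e^{\rm half}_K=\frac{(q+1)\,\nu(\{0,1\}^S\times Y)}{2^sM}.$$

We call a norm *tiling* if translates of its unit ball tile space. Examples are the maximum norm in every dimension and the $\ell_1$ norm in the plane.

**Theorem 3.** *Every design with the OFAT property satisfies $e_K\le1+o(1)$. If the norm is tiling, then:*

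*(a) every such design satisfies $e_K\le e_K^{\rm all}+o(1)$;*

*(b) every such half-shift design satisfies $e_K\le e_K^{\rm half}+o(1)$.*

*If $K$ consists of two continuous factors, part (b) holds for every norm.*

The reason for (b) is that a half-shift makes a continuous factor act like a two-level factor. It changes the half in which the factor lies, but not the position within that half.

### 4.2 Construction of designs attaining the bounds

Different projections compete for the same columns, and all three properties must hold exactly. Nevertheless, the bounds can be attained together.

**Theorem 4.** *For every set $S$ of at least two continuous factors, fix a norm on $\mathbb R^S$ and a possibly empty set $N(S)$ of nominal factors. There is an integer $g$ such that the following hold as $l\to\infty$ through multiples of $g$.*

*(a) There are MOFAT designs with $e_K\ge e^{\rm all}_K-o(1)$ for all the sets $K=S\cup N(S)$ simultaneously.*

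*(b) There are MOFAT designs, with continuous columns built by $T_l$, such that $e_K\ge e^{\rm half}_K-o(1)$ for all these sets simultaneously.*

The construction places a random dense packing in each projection. It then selects small MOFAT designs whose runs fall near unused points of all the packings. The selection uses a theorem of Ehard et al. (2020), which refines the method of Rödl (1985).

If $N$ is empty, then $e_K^{\rm all}=1$. Moreover, a star in $\{0,1\}^q$ is a Hamming ball of radius one. Thus $\nu(\{0,1\}^q)$ is the largest size $c_q$ of a binary code of length $q$ with minimum distance three. Perfect codes of this kind exist exactly when $q+1$ is a power of two (MacWilliams and Sloane, 1977). In the plane, the $\ell_1$ norm has $\Delta=2$. We obtain the following.

**Corollary 1.** *Suppose all $p\ge2$ factors are continuous, and let $l\to\infty$ as in Theorem 4.*

1. *The largest value of $\lambda^*$ is $(1+o(1))\sqrt{2/(3l)}$ among all MOFAT designs. It is $(1+o(1))/\sqrt{2l}$ among those built by $T_l$.*
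2. *In any norm, one sequence of MOFAT designs has $e_K\to1$ for every $K$ with $|K|\ge2$.*
3. *In the maximum norm, the best limiting efficiency of a half-shift design in $q\ge2$ dimensions is $(q+1)c_q/2^q$. It equals one if and only if $q+1$ is a power of two.*

Table 1 gives examples. Its last row shows that nominal factors can cause a loss that no pairing removes.

**Table 1.** *Best limiting efficiencies in the maximum norm. They are also exact for Gower's distance, except that the starred entries are then only known to be attainable.*

| Factors in the projection | All MOFAT designs | Half-shift designs |
|---|---|---|
| 2 continuous | 1 | 3/4 |
| 3 continuous | 1 | 1 |
| 4 continuous | 1 | 5/8* |
| 5 continuous | 1 | 3/4* |
| 6 continuous | 1 | 7/8* |
| 7 continuous | 1 | 1 |
| 2 continuous and 4 two-level nominal | 7/8 | 7/8 |

Yu and Joseph (2026) also use strict OFAT designs, in which the changes accumulate in an order common to all rows. For continuous factors with half-shifts, the Hamming ball is then replaced by the path $\{0,\mathbf e_1,\mathbf e_1+\mathbf e_2,\dots\}$. A linear bijection of $\mathbb Z_2^q$ carries this path to the ball. Hence the proof of Theorem 3(b) gives the same upper bound for those designs.

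## 5 Conclusion

The OFAT structure restricts projections in different ways for different types of factors. For nominal factors, it reduces the number of factors that can be kept free of duplicates. For continuous factors, the asymptotic loss in separation comes entirely from the half-shift rule. That rule does have the advantage of a constant step size, which Yu and Joseph (2026) use in parameter estimation.

Several questions remain. Theorem 4 is an existence result and does not give a practical algorithm for small $l$. It allows one set of nominal factors for each set of continuous factors, and it does not treat discrete-numeric factors. For norms that are not tiling, the best half-shift efficiency is in general only bracketed between $e_K^{\rm half}$ and one. Finally, the exact number of nominal factors for $l<m^2/3$ is open.

## Supplementary Materials

### S1 Proof of Theorem 1

Let $U$ and $V$ be matrices with $l$ rows and one column for each factor–level pair $(k,t)$, with entries
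$$U_{i,(k,t)}=\mathbb I\{A_{ik}=t\},\qquad V_{i,(k,t)}=\mathbb I\{B_{ik}=t\}.$$

Call two distinct rows *linked* if they agree in some column of $A$. Since $\lambda^*>0$, they agree in at most one column. Each row is therefore linked to $p(\bar r-1)$ others. Let $H_{ii'}=1$ if $i$ and $i'$ are distinct and not linked, and let $H_{ii'}=0$ otherwise. With $J$ the matrix of ones,
$$H=J+(p-1)I-UU^\top,$$
and every row sum of $H$ equals $\rho=l-1-p(\bar r-1)$. We must show that $\rho\ge2\bar r^2$.

First, we claim that
$$B_{ij}=A_{i'j}\quad\Longrightarrow\quad H_{ii'}=1. \tag{3}$$
Rows $i$ and $i'$ differ in column $j$ of $A$, by property 1. If they agreed in a column $k\ne j$, then row $i$ of $A^{(j)}$ and row $i'$ of $A$ would coincide on $\{j,k\}$. This proves (3).

Thus $VU^\top$ vanishes wherever $H$ does. Its entries sum to $lp\bar r$, so
$$\operatorname{tr}(V^\top HU)=lp\bar r. \tag{4}$$

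Second, put $\Gamma=V^\top U+U^\top V$. For $j\ne k$, its entry at $((j,t),(k,t'))$ counts the rows of $A^{(j)}$ and $A^{(k)}$ that project to $(t,t')$. This count is at most one.

For $j=k$, the entry is $w_k(t,t')$, with $w_k(t,t)=0$. This is also at most one, by property 3 and $l\le\binom{m_k}2$. Hence $\Gamma$ is a zero–one matrix, and summing its entries gives
$$\|\Gamma\|_F^2=2p^2l. \tag{5}$$

The matrix $UU^\top$ has constant row sums, so it commutes with $J$ and with $H$. Choose an orthonormal basis $\mathbf f_1,\dots,\mathbf f_l$ with $H\mathbf f_a=\eta_a\mathbf f_a$ and $UU^\top\mathbf f_a=\sigma_a^2\mathbf f_a$, where $\sigma_a\ge0$. The vectors $\mathbf v_a=U^\top\mathbf f_a/\sigma_a$, for $\sigma_a>0$, are orthonormal. The symmetric matrix
$$W=\sum_{a:\,\sigma_a>0}\eta_a\mathbf v_a\mathbf v_a^\top$$
satisfies $UW=HU$ and $\|W\|_F^2\le\|H\|_F^2=l\rho$.

By (4), (5) and the Cauchy–Schwarz inequality,
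$$2lp\bar r=\operatorname{tr}(\Gamma W)\le\sqrt{2p^2l}\,\sqrt{l\rho}. \tag{6}$$
Squaring gives $\rho\ge2\bar r^2$. ∎

### S2 Proof of Theorem 2

*The upper bound.* If there are more than $r$ factors, delete factors until $p=r+1$. Then $\rho=2r^2$, so equality holds in (6). It follows that $\Gamma=(p/r)W$, and therefore
$$U\Gamma=(p/r)HU. \tag{7}$$

Fix a row $i$, a factor $k$ and a level $t\ne A_{ik}$. Let $y$ of the $r$ rows at level $t$ in column $k$ of $A$ be linked to $i$.

Every two-dimensional projection covers each cell once. Thus, for $j\ne k$, the $(j,k)$ blocks of $\Gamma$ and $U^\top U$ sum to $J$. The entry of (7) at $(i,(k,t))$ consequently reads
$$w_k(A_{ik},t)+(p-1)-y=\frac pr(r-y).$$
Since $p=r+1$, this simplifies to $r-y=r\,w_k(A_{ik},t)$. So $i$ is linked to all of these $r$ rows if the count is zero, and to none if it is one. Including the case of equal levels, we have
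$$H_{ii'}=w_k(A_{ik},A_{i'k})\qquad\text{for all }i,i',k.$$

Linked rows therefore have identical rows in $H$. It follows that being equal or linked is an equivalence relation. Each class has $1+p(r-1)=r^2$ rows, so there are three classes.

Now take the $r$ rows with $B_{i1}=t$. No two are linked, because $V^\top U$ has entries at most one. By (3), a row with $A_{i'1}=t$ is distinct from them and linked to none of them. These $r+1\ge4$ rows lie in different classes, a contradiction.

*The construction.* In (2), each level occurs $r$ times in every column of $A$ and of $B$. The two levels in a row have different first components. Their unordered pair determines $c$, then $y$, and then $x$. Hence all three properties hold.

Project on two factors $j\ne k$. For the rows of $A$, $A^{(j)}$ and $A^{(k)}$, the first components are $(c,c)$, $(c+1,c)$ and $(c,c+1)$, respectively. These cover $\mathbb Z_3^2$ exactly once. The second components are
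$$(x+jy,\;x+ky),\qquad (y,\;x+ky),\qquad (x+jy,\;y).$$
Each is a bijective function of $(x,y)$. Thus every level combination occurs once. ∎

### S3 Proof of Theorem 3

Write $\lambda=\lambda_K$. Some cell of $Y$ contains at least $l(q+1)/M$ runs, and their continuous parts are $\lambda$-separated. Hence $\lambda\to0$ and $l(q+1)/M\le(\Delta+o(1))\lambda^{-s}$, unless $\lambda=0$. This gives $e_K\le1+o(1)$.

For a tiling norm, a ball of radius $\lambda/2$ has volume $\lambda^s/\Delta$.

(a) Place an open ball of this radius at $A_{i,S}$ for each row $i$. The row also defines a star in $Y$, with center $A_{i,N}$ and other points obtained by changing one entry to $B_{ik}$. Every cell of this star holds a run whose continuous part is $A_{i,S}$.

Rows whose balls meet must therefore have disjoint stars. So no point lies in more than $\nu(Y)$ balls. Comparing volumes gives $l\lambda^s/\Delta\le(1+o(1))\nu(Y)$, which proves (a).

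(b) For $k\in S$, put $u_{ik}=\min(A_{ik},B_{ik})$ and $c_{ik}=\mathbb I\{A_{ik}>B_{ik}\}$. Up to errors of $O(1/l)$, we have $u_{ik}\in[0,1/2]$ and
$$A_{ik}=u_{ik}+c_{ik}/2,\qquad B_{ik}=u_{ik}+(1-c_{ik})/2.$$

Row $i$ now defines a star in $\{0,1\}^S\times Y$ with center $(\mathbf c_i,A_{i,N})$. If the stars of two rows meet, then $\|\mathbf u_i-\mathbf u_{i'}\|\ge\lambda'$, where $\lambda'=\lambda-O(1/l)$.

We may assume that $\lambda\ge\bar\lambda_K/\log l$, since otherwise the claim is immediate. Then $\lambda'=(1-o(1))\lambda$. The same volume argument, now in a cube of side $1/2+o(1)$, gives
$$l\lambda^s/\Delta\le(1+o(1))\,2^{-s}\,\nu(\{0,1\}^S\times Y).$$
This proves (b).

Finally, any two stars in $\{0,1\}^2$ meet. If $K$ consists of two continuous factors, all the $\mathbf u_i$ are therefore $\lambda'$-separated. In any norm, $l\le(\Delta+o(1))(2\lambda)^{-2}$, so $e_K\le3/4+o(1)$. ∎

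### S4 Proof of Theorem 4

We use Theorem 1.2 of Ehard et al. (2020). The codegree of two vertices is the number of edges containing both.

**Lemma 1.** *Fix $\delta\in(0,1)$ and an integer $u\ge2$, and put $\beta=\delta/(50u^2)$. The following holds for all sufficiently large $D$. Suppose a $u$-uniform hypergraph with edge set $E$ has degrees at most $D$, codegrees at most $D^{1-\delta}$, and $|E|\le\exp(D^{\beta^2})$. Take at most $\exp(D^{\beta^2})$ nonnegative weight functions $\omega$ on $E$, each satisfying $\omega(E)\ge D^{1+\delta}\max_e\omega(e)$. Then some matching $\mathcal M$ satisfies $\omega(\mathcal M)=(1\pm D^{-\beta})\,\omega(E)/D$ for all of them.*

We prove (a) and (b) together. Let $g>\max(p,3)$ be even and divisible by $m_k(m_k-1)$ for every nominal factor. Fix $\varepsilon\in(0,1/2)$. Implied constants may depend on anything except $l$.

Put $h=l/2$, and code the continuous levels as $0,\dots,l-1$. We identify these with $\mathbb Z_l$ and measure distance on $\mathbb Z_l^S$ by minimizing the norm over representatives. For each $S$, define
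$$\kappa=\begin{cases}\min\{M/(q+1),\ \nu(Y)\}&\text{in case (a)},\\ 2^{-s}\,\nu(\{0,1\}^S\times Y)&\text{in case (b)},\end{cases}
\qquad d=d_S=(1-\varepsilon)(\kappa\Delta)^{1/s}\,l^{1-1/s}.$$
It suffices to achieve $\lambda_K\ge(1-\varepsilon-o(1))d_S/l$ for all $S$. The theorem then follows by letting $\varepsilon$ tend to zero slowly.

**Step 1: Small designs.** A random *block* is a pair of $g\times p$ matrices $(a_{ik})$ and $(b_{ik})$, generated independently column by column as follows.

- For a nominal factor, the pairs $(a_{ik},b_{ik})$ list all ordered pairs of distinct levels equally often, in uniformly random order.
- For a continuous factor in case (a), take independent uniform $u_{1k},\dots,u_{gk}\in\{0,\dots,h-1\}$ and a fair bit $c_k$. Set $a_{ik}=u_{ik}+h\{(c_k+i)\bmod2\}$ and $b_{ik}=a_{i+1,k}$, with row indices modulo $g$.
- For the continuous factors in case (b), fix edge-disjoint perfect matchings of the $g$ rows, one for each factor. They exist because $g$ is even and $g>p$. Each pair $\{i,i'\}$ matched for factor $k$ receives an independent uniform $u\in\{0,\dots,h-1\}$. Assign $u$ and $u+h$ to $a_{ik}$ and $a_{i'k}$ in random order. Set $b_{ik}=a_{i'k}$ and $b_{i'k}=a_{ik}$.

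Call the variables $u$ *seeds*. Each continuous entry is uniform on $\mathbb Z_l$ and is congruent modulo $h$ to its seed. A block is uniform on a finite set $\Omega$, whose size is at least $h^2$ and at most polynomial in $l$.

For each $S$, we group the projected runs into *items*. An item has a position in $\mathbb Z_l^S$ and a mark of one of two kinds.

- Row $i$ gives a *central* item with position $a_{i,S}$ and mark $(a_{ik},b_{ik})_{k\in N(S)}$. This mark specifies a star in $Y$ and its center.
- In case (a), row $i$ also gives $s$ *lateral* items. Their positions are obtained from $a_{i,S}$ by replacing one entry $a_{ik}$ with $b_{ik}$. Their mark is the cell $a_{i,N(S)}$.

The two kinds are distinguished even if $N(S)$ is empty. An item's position is uniform, and its mark is independent of the position and uniform within its kind.

A marked point $(x,\tau)$ represents a subset of $\mathbb Z_l^S\times Y$, called its *footprint*. A lateral mark represents the single point $(x,\tau)$. A central mark represents $\{x\}$ times its star. In case (b), it also represents the $s$ points $x+h\mathbf e_k$ in the center cell. The footprints of the items list exactly the $g(q+1)$ projected runs.

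We will use the following fact.

**(P)** *Two different items for the same $S$ use different seeds in at least one column.*

In case (a), the row indices of the seeds have the form $(i,\dots,i)$, possibly with one entry changed to $i+1$. These tuples are distinct because $s\ge2$ and $g\ge3$. In case (b), two rows are matched in at most one column, and $s\ge2$.

**Step 2: Random packings.** For each $S$, independently, we construct marked points called *slots*. We use random priorities, as in the hard-core thinning of Matérn (1960).

Choose a constant $C$ with $\|v\|_\infty\le C\|v\|$, and a large constant $R$. Scaling and rounding give a $d$-separated set $Z\subset\mathbb Z^S\cap[0,Rd]^S$ with $|Z|=n(R-1)$ for large $l$. Let
$$Q_0=\mathbb Z^S\cap[-Cd,(R+C)d]^S.$$
Put $Q=Q_0$ in case (a), and $Q=Q_0+\{0,h\}^S$ in case (b). Since $(1-\varepsilon)^{-s}>1+\varepsilon$, we can choose $R$ so that, for large $l$,
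$$l^s|Z|/|Q_0|\ge(1+\varepsilon)\,l/\kappa. \tag{8}$$

Next define a random *pattern* of marked points with disjoint footprints.

- In case (a), all positions are zero. With probability $\kappa/\nu(Y)$, use a largest family of disjoint stars in $Y$ as central marks and the remaining cells as lateral marks. Otherwise, use all cells as lateral marks. The expected number of central marks is $\kappa$. The expected number of lateral marks is $M-\kappa(q-s+1)\ge s\kappa$.
- In case (b), take a largest family of disjoint stars in $\{0,1\}^S\times Y$. A star whose center has binary part $\mathbf c$ gives a central marked point at $h\mathbf c$, with the nominal part of the star as its mark.

In both cases, permute the levels of each nominal factor uniformly at random. All marks of one kind then have the same expected frequency.

Give each site $y\in\mathbb Z_l^S$ an independent pattern and an independent uniform priority in $[0,1]$. The *owner* of a site $x$ is the site of $x-Q$ with the smallest priority. Declare $(x,\tau)$ a slot if $x=y+z+v$, where $y$ owns $x$, $z\in Z$, and $(v,\tau)$ belongs to the pattern of $y$.

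The difference between $x$ and its owner is uniform on $Q$ and independent of the patterns. Thus the probability that $(x,\tau)$ is a slot depends only on the kind of $\tau$. By (8), the expected numbers of slots satisfy
$$n_{\rm cen}\ge(1+\varepsilon)l,\qquad n_{\rm lat}\ge(1+\varepsilon)sl, \tag{9}$$
where the second inequality concerns case (a) only.

We claim that footprint points of different slots are at least $d$ apart whenever they lie in the same cell. For slots with the same owner, this follows from the separation of $Z$, the disjointness within a pattern, and $Rd=o(h)$.

Suppose instead that slots at $x,x'$ have different owners $y,y'$ and footprint points closer than $d$. Then $x'\in y+Q$ and $x\in y'+Q$. In case (b), this uses the invariance of $Q$ under adding $h$ to a coordinate. Each owner must then have smaller priority than the other, a contradiction.

**Step 3: Counting blocks that fit.** Choose an integer $L=L_S$ of the same order as $d$ such that every vector in $[-L,L]^S$ has norm at most $\varepsilon d$. An item *hits* the slot $(x,\tau)$ if it has mark $\tau$ and its position lies in $x+\{0,\dots,L-1\}^S$. By Step 2, it hits at most one slot.

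Suppose item $\iota$ is of a kind with $t$ possible marks and $n$ expected slots. For any fixed position and mark, it hits a slot with probability
$$\pi_\iota=\frac{L^s n}{l^s t}. \tag{10}$$
This is bounded away from zero. So is $\Pi=\prod_\iota\pi_\iota$, where the product is over all items for all $S$. Whether an item hits depends only on sites within $O(d_S)$ of its position modulo $h$.

Partition $\{0,\dots,l-1\}$ into intervals, called *windows*, with lengths between $l^{1/3}$ and $2l^{1/3}$. Consider events $F$ of two types concerning a random block:

1. a specified item $\iota$, for a set $S$, has a given mark and lies in a given box $x+\{0,\dots,L_S-1\}^S$;
2. a specified continuous entry $a_{ik}$ lies in a given window.

Put $\gamma=1/p^2$. Conditionally on $F$, each of the following has probability $O(l^{-\gamma})$, uniformly:

- (i) a specified item for a set $S'$, other than $\iota$ in type 1, lies modulo $h$ in a given box of side $O(d_{S'})$;
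- (ii) two different items for a set $S'$ lie within $O(d_{S'})$ of each other modulo $h$.

To prove this, note that $F$ involves at most one seed in each column. The other seeds remain independent and uniform. In (ii), fact (P) provides a column with two different seeds, at least one of which is unrestricted. The probability is therefore $O(d_{S'}/l)=O(l^{-1/p})$.

The same bound proves (i) if the item uses an unrestricted seed. Otherwise, $F$ is of type 1, because $|S'|\ge2$, and $S'\subseteq S$. By (P), the inclusion is strict. Each seed involved is uniform on $L_S$ values, so the probability is
$$O(d_{S'}/d_S)=O\big(l^{1/|S|-1/|S'|}\big)=O(l^{-\gamma}).$$

For fixed slots, let $X_F$ be the conditional probability, given $F$, that all items hit. In type 1, we omit $\iota$ from this requirement.

Now average over the random slots. For a fixed block, the hitting events are independent unless two items are close in the sense of (ii). Hence $\mathbb EX_F$ is $\Pi/\pi_\iota+O(l^{-\gamma})$ in type 1, and $\Pi+O(l^{-\gamma})$ in type 2.

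For each $S'$, cut $\mathbb Z_h^{S'}$ into boxes with sides between $d_{S'}$ and $2d_{S'}$. Group the priorities and patterns according to the box containing their site modulo $h$. These groups are independent.

Changing one group changes $X_F$ by at most the conditional probability that a relevant item lies near its box. Each of these bounds is $O(l^{-\gamma})$ by (i). Their sum is $O(1)$, since an item is near only boundedly many boxes. The bounded differences inequality (McDiarmid, 1989) gives, for some $c>0$,
$$\Pr\{|X_F-\mathbb EX_F|>l^{-\gamma/4}\}\le2\exp(-c\,l^{\gamma/2}).$$
There are only polynomially many events $F$. We may therefore fix the slots so that every $X_F$ is within $l^{-\gamma/4}$ of its mean.

**Step 4: Selecting blocks.** Call a block *good* if all its items hit and they hit different slots. Form a uniform hypergraph with one edge for each good block. The edge consists of the slots that the block hits, together with one private vertex that makes the edges distinct. Put
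$$D=\frac{|\Omega|\,\Pi\,g}{(1+\varepsilon/2)\,l}.$$

Consider a slot of a kind that has $j$ items per block, so $j=g$ or $j=gs$. A type 1 event for this slot has probability $L^s/(l^st)$. By Step 3, (9) and (10), the degree of the slot is at most
$$(1+o(1))\,|\Omega|\,j\,\frac{L^s}{l^st}\,\frac{\Pi}{\pi_\iota}=(1+o(1))\frac{|\Omega|\,\Pi\,j}{n}\le D$$
for large $l$.

By (i), two slots have codegree $O(Dl^{-\gamma})$. Codegrees involving a private vertex are at most one. Also, $D$ is at least of order $l$ and at most polynomial in $l$. We can thus fix $\delta>0$ so small that all codegrees are at most $D^{1-\delta}$ and $D^\delta\le l^{1/4}$.

For each continuous factor $k$ and window $I$, give a block the weight $\omega_{k,I}=\#\{i:a_{ik}\in I\}\le g$. The type 2 estimates count the blocks in which all items hit, and (ii) bounds those in which a slot is hit twice. Together they give
$$\omega_{k,I}(E)=(1+o(1))\,|\Omega|\,\Pi\,g|I|/l=(1+\varepsilon/2+o(1))\,D|I|.$$
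This exceeds $gD^{1+\delta}$, so Lemma 1 applies.

We obtain blocks that hit pairwise different slots and put $(1+\varepsilon/2+o(1))|I|$ entries in every window of every continuous column. Summing over the windows shows that there are $(1+\varepsilon/2+o(1))\,l/g$ blocks.

Keep a uniformly random subset of exactly $l/g$ blocks. For each window, apply the hypergeometric Chernoff bound to the blocks of each weight $1,\dots,g$. A union bound shows that some subset puts $(1+o(1))|I|$ entries in every window of every continuous column, uniformly. Fix such a subset.

**Step 5: Exact uniformity.** Stack the selected blocks. Each nominal column uses all ordered pairs of distinct levels equally often, so it has all three properties.

In each continuous column, replace the entries $a_{ik}$ by their ranks. Break ties arbitrarily, but in case (b) use the same order for the matched entries in the two halves. Each $b_{ik}$ was defined as another entry of the same column, and it receives that entry's rank.

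Both resulting columns are permutations of $1,\dots,l$. Exactly half of the original entries were below $h$, so the two ranks in every row lie in opposite halves. After scaling, all three properties hold. In case (b), the two ranks differ by exactly $h$, so the column is built by $T_l$.

It remains to bound the separation. Take two projected runs in the same cell, before ranking. If they belong to the same item, they are at distance at least $h/C$. Otherwise, their items hit different slots. The footprint of an item is that of its slot translated by a vector in $\{0,\dots,L-1\}^S$. By Step 2, the runs are at least $(1-\varepsilon)d$ apart on the torus, and hence also in $\mathbb R^S$.

By the window counts, ranking changes a coordinate difference $v$ into $(1+o(1))v+O(l^{1/3})$. Since $d$ is at least of order $l^{1/2}$, the distance remains at least $(1-\varepsilon-o(1))d$. Runs in different cells have $d_K\ge1$. Dividing the continuous coordinates by $l$ gives $\lambda_K\ge(1-\varepsilon-o(1))d_S/l$ for every $S$, as required. ∎

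## References

Ehard, S., Glock, S. and Joos, F. (2020). Pseudorandom hypergraph matchings. *Combinatorics, Probability and Computing*, 29, 868–885. arXiv:1907.09946.

He, X. (2021). Lattice-based designs possessing quasi-optimal separation distance on all projections. *Biometrika*, 108, 443–454. arXiv:1709.02062.

Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999). *Orthogonal Arrays: Theory and Applications*. Springer.

Joseph, V. R., Gul, E. and Ba, S. (2015). Maximum projection designs for computer experiments. *Biometrika*, 102, 371–380.

MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Matérn, B. (1960). *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut, 49(5).

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Morris, M. D. (1991). Factorial sampling plans for preliminary computational experiments. *Technometrics*, 33, 161–174.

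Rödl, V. (1985). On a packing and covering problem. *European Journal of Combinatorics*, 6, 69–78.

Song, D. and Joseph, V. R. (2026). Efficient screening designs for expensive black-box models with qualitative and quantitative factors. arXiv preprint, September 2026.

Stein, S. K. and Szabó, S. (1994). *Algebra and Tiling*. Mathematical Association of America.

van Dam, E. R., Husslage, B., den Hertog, D. and Melissen, H. (2007). Maximin Latin hypercube designs in two dimensions. *Operations Research*, 55, 158–169.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 397–399.

Xiao, Q., Joseph, V. R. and Ray, D. M. (2023). Maximum one-factor-at-a-time designs for screening in computer experiments. *Technometrics*, 65, 220–230.

Yu, W.-Y. and Joseph, V. R. (2026). Space-filling one-factor-at-a-time designs. arXiv:2606.02533.
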